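# How Much Interaction Does Video Save? List Decoding the Agent State under Exogenous Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much online interaction can be saved by pre-training on action-free video when observations contain exogenous noise. Misra et al. (2024) showed that, in general, no single compact decoder can be learned from such video. We show that video nevertheless determines the agent's state up to a short list of decoders. The list can be extracted from any generative video model of inverse-polynomial accuracy, without a decoder class.

Its size is governed by two quantities: the mutual information $J$ between consecutive noise values, and the number $r$ of nearly persistent noise modes. For fixed latent parameters and accuracy, $O(r\ln(2+J))$ online episodes then suffice for reinforcement learning with stochastic latent dynamics. The size of no function class enters this bound. We prove a matching lower bound, and we show that a decoder class cannot replace the video model. The main tool is a dimension-free stability theorem for factorizations of a joint distribution into independent parts.

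## 1 Introduction

Reinforcement learning (RL) from rich observations requires a decoder that extracts the agent's state from what the agent sees. Provable methods search a class $\Phi$ for this decoder, and their number of online episodes grows with $\ln|\Phi|$. Video pre-training is meant to move this cost onto cheaper data.

Misra et al. (2024) proved that this works when the observation noise is independent across time. They also found an obstacle when the noise is *exogenous*, that is, correlated across time but unaffected by the agent. If a scene contains $d$ objects that move alike, video cannot reveal which of them is controlled. A frozen decoder must then track all of them and needs exponentially many outputs. Later positive results avoid the obstacle by assuming that videos are labeled by demonstrators who behave differently (Levine et al., 2025; Rudolph et al., 2026).

The obstacle leaves the original goal open. Choosing one object out of $d$ costs only about $\ln d$ episodes, provided that the scene has already been split into objects. *Does video determine such a splitting when the rendering is arbitrary? How many online episodes remain necessary once all the video has been used?*

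We answer both questions.

1. **Video gives a short list** (Theorem 1). Under the coverage and margin conditions of Misra et al., an accurate video model yields a list that contains the true decoder up to small error. The logarithm of its size is linear in $r$ and logarithmic in $J$.
2. **The list gives efficient RL** (Theorem 2). If the video also covers the latent transitions, the online cost has the same dependence on $r$ and $J$.
3. **This dependence is optimal** (Theorem 3), even for a learner who knows the video distribution exactly.
4. **The video model is needed** (Theorem 4). There are problems that take $O(\ln\ln N)$ episodes given a video model, but $\Omega(N)$ episodes given a decoder class and any number of videos fixed in advance.
5. **Without look-alikes, noise costs no interaction** (Theorem 5). If the agent's dynamics are connected, asymmetric and unlike those of the noise, then $r$ and $J$ drop out.

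To our knowledge, Theorem 2 is the first guarantee that a single unlabeled video dataset removes the function class from the online cost under exogenous noise. All results concern sample complexity. We make no claim of computational efficiency.

## 2 Preliminaries and Overview

**Mathematical Notation.** We write $[S]=\{1,\dots,S\}$, $\mathrm{TV}$ for total variation distance and $I$ for mutual information. Observation and noise spaces are countable. The letters $c,C$ denote positive universal constants when they appear as factors or exponents.

**Exogenous Block MDPs.** We use the model of Efroni et al. (2022a), with horizon $H$ and $A$ actions.

- The endogenous state $s_h\in[S]$ evolves as $s_{h+1}\sim T_h(\cdot\mid s_h,a_h)$.
- The noise $\xi_h$ is a Markov chain that starts and evolves independently of states and actions.
- The learner observes $x_h\sim q_h(\cdot\mid s_h,\xi_h)$. Both $s_h$ and $\xi_h$ are unknown functions of $x_h$, and we write $s_h=\phi_h^\star(x_h)$.
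- Rewards lie in $[0,1]$ and are drawn independently given $(s_h,a_h)$, with mean $R_h(s_h,a_h)$.

An online episode reveals $x_1,\dots,x_H$ and the rewards. A policy is $\varepsilon$-optimal if its expected total reward is within $\varepsilon$ of the best possible.

**Video.** A video is a sequence $(x_1,\dots,x_{H+1})$ produced by an unknown demonstrator, with actions and rewards removed. Videos are iid. In a video, $P_h$ is the law of $(x_h,x_{h+1})$, $p_h$ that of $(s_h,s_{h+1})$, $\nu_h$ that of $(\xi_h,\xi_{h+1})$, and $\mu_h$ that of $x_h$. The *error* of a decoder $\phi$ at step $h$ is $\mu_h(\phi\ne\phi_h^\star)$.

**Two Measures of Noise.** For a pair $(z,z')$ with law $\nu$, define
$$W_\nu f(z)=\mathbb E\big[\,\mathbb E[f(z)\mid z']\;\big|\;z\,\big].$$
This operator is self-adjoint on $L^2$ with spectrum in $[0,1]$. For $\gamma\in(0,1)$, let $\mathrm{rank}_\gamma(\nu)$ be the dimension of its spectral subspace for $[1-\gamma,1]$. It counts the features of $z$ that can be recovered almost perfectly from $z'$. We fix $\gamma$ and known bounds
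$$r\ge\max_h\mathrm{rank}_\gamma(\nu_h),\qquad J\ge\max_h I(\xi_h;\xi_{h+1}).$$

| Noise | $r$ | $J$ |
|---|---|---|
| Independent across time (Block MDP) | $1$ | $0$ |
| $d$ independent $k$-valued distractors, each with second eigenvalue of $W$ below $1-\gamma$ | $1$ | $d\ln k$ |
| The same, in front of one of $b$ static backgrounds | $b$ | $d\ln k+\ln b$ |
| Any chain on a finite set $\Xi$ | $\lvert\Xi\rvert$ | $\ln\lvert\Xi\rvert$ |

For a given $r$, the parameter $\gamma$ affects only the number of videos. With finite noise and unlimited video we can let $\gamma\to0$. Then $\mathrm{rank}_\gamma(\nu_h)$ is the number of connected components of the bipartite support graph of $\nu_h$.

**Problem Statement.** Given polynomially many videos, we want an $\varepsilon$-optimal policy with probability $1-\delta$, using as few online episodes as possible. Pre-training need not commit to a single decoder.

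## 3 Learning a List of Representations from Video

We call a law $P$ on pairs of observations *factored* if it comes with maps $(s,\xi)$ on the first frame and $(s',\xi')$ on the second such that
$$P(x,x')=p(s,s')\,\nu(\xi,\xi')\,q(x\mid s,\xi)\,q'(x'\mid s',\xi').\tag{1}$$
Here $s$ and $s'$ take values in $[S]$, and each emission law is supported on the observations with the given labels. We call $s$ the *decoder* of $P$. The values of $s$ that have positive probability are the *states* of $P$.

A factored law is *regular* if $p(a)\ge\eta$ for every state $a$, and $\mathrm{TV}(p(\cdot\mid a),p(\cdot\mid b))\ge\beta$ for all states $a\ne b$.

Pre-training has two accuracy parameters, $\varepsilon_0$ and $\theta$. It performs three steps for each $h\in[H]$.

**Video Modeling.** Fit a model $\hat P_h$ of $P_h$, for example by maximum likelihood. The model need not have any latent structure. Let $\hat\mu_h$ be its first marginal.

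**Factoring.** Take as *candidates* all regular factored laws within distance $\varepsilon_0$ of $\hat P_h$. Their decoders may be arbitrary functions.

**Thinning.** Among the candidates' decoders, choose a maximal set $\mathcal L_h$ in which any two disagree with $\hat\mu_h$-probability greater than $\theta$.

The true law will be a candidate, so $\mathcal L_h$ will contain an accurate decoder. The difficulty is to show that $\mathcal L_h$ is short.

## 4 Does Video Provably Save Interaction?

We state the results here with proof sketches. Full proofs are in Appendix B.

### 4.1 Upper Bound under Exogenous Noise

**Assumption 1 (Data Collection).** The demonstrator's actions depend only on the endogenous history and on private randomness. Each state that is reachable at step $h$ has probability at least $\eta$ at step $h$ of a video.

**Assumption 2 (Margin).** For $h\in[H]$ and distinct reachable states $s,\bar s$, we have $\mathrm{TV}(p_h(\cdot\mid s),p_h(\cdot\mid\bar s))\ge\beta$.

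**Justification for Assumptions 1 and 2.** These are the data and one-step forward margin conditions of Misra et al. (2024). Their hard instance satisfies both. Together the two conditions imply that each $P_h$ is a regular factored law. Without loss of generality, $2\le S\le1/\eta$.

**Assumption 3 (Realizability).** A known finite class $\mathcal F$ of laws on pairs of observations contains every $P_h$.

**Justification for Assumption 3.** We use this only to obtain an accurate $\hat P_h$. It asks for a model of the entire frame, including the noise, so it is stronger than decoder realizability. Theorem 4 shows that decoder realizability would not suffice.

**Theorem 1 (Video Gives a Short List).** *Suppose Assumptions 1 and 2 hold. Let $\theta\in(0,1/2]$ and*
$$\varepsilon_0=\Big(\frac{\eta\beta\gamma\theta}{2r(1+J)}\Big)^{C}.$$
*If $\mathrm{TV}(\hat P_h,P_h)\le\varepsilon_0$, then $\mathcal L_h$ contains a decoder with error at most $2\theta$, and*
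$$\ln|\mathcal L_h|=O\Big(rS^3\ln\frac{1+J}{\eta\beta\theta}\Big).$$
*Under Assumption 3, maximum likelihood on $\lceil2\varepsilon_0^{-2}\ln(H|\mathcal F|/\delta)\rceil$ videos achieves this accuracy for all $h$ with probability at least $1-\delta$.*

The proof compares two factorizations of nearly the same law. The Bhattacharyya distance between next-frame distributions is additive over independent factors. Each factorization therefore gives the observations the geometry of a product. Reordering the steps of shortest paths shows that, near a typical observation, the two decoders split into a shared part and private parts. We then show that the pattern of sharing rarely differs between two frames that have a common successor. It can therefore vary only across the persistent modes. Finally, an information argument selects $\mathrm{poly}(J)$ reference decoders. Within each mode, every candidate is a simple function of at most $S$ of them.

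For control we need one more condition.

**Assumption 4 (Transition Coverage).** $T_h(s'\mid s,a)\le p_h(s'\mid s)/\eta$ for all $h,a,s'$ and all reachable $s$.

**Justification for Assumption 4.** This holds if the demonstrators, taken together, play every action in every state with probability at least $\eta$. It ensures that the video shows what each possible transition looks like.

**Theorem 2 (Downstream RL).** *Suppose Assumptions 1–4 hold and $\varepsilon,\delta\in(0,1)$. There is an algorithm that uses $\mathrm{poly}(A,H,r,1+J,\frac1\eta,\frac1\beta,\frac1\gamma,\frac1\varepsilon)\cdot\ln(2|\mathcal F|/\delta)$ videos and*
$$O\left(\frac{A^2H^9}{\eta^2\varepsilon^2}\Big[(rS^3+S^2A)\ln\frac{AH(1+J)}{\eta\beta\varepsilon}+\ln\frac1\delta\Big]\right)$$
*online episodes, and returns an $\varepsilon$-optimal policy with probability at least $1-\delta$.*

An action only reweights the next endogenous state. Two consecutive decoders and a tabular latent model therefore turn $\hat P_h$ into an action-conditioned model. We use interaction only to select among these models.

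The hard instance of Misra et al. has $d$ identical objects, $r=1$ and $J=O(d)$. At constant accuracy, Theorem 2 solves it in $O(\ln d)$ episodes. This remains true if the frames are passed through an arbitrary unknown bijection.

### 4.2 Lower Bounds

**Theorem 3 (The Dependence on Noise Is Optimal).** *Let $r\ge1$ be an integer, $J\ge2^{11}+2\ln r$ and $\varepsilon\le1/8$. There is a family of Exogenous Block MDPs with $S=A=2$, $H=1$, $\eta=\beta=1/3$, $\gamma=1/2$ and noise bounds $(r,J)$ such that:*

- *all members satisfy Assumptions 1–4 and have the same video distribution;*
- *any learner that is $\varepsilon$-optimal with probability at least $1/2$ on every member needs $\Omega(r\ln J/\varepsilon^2)$ episodes.*

For these parameters, Theorem 2 gives $O(r\ln(J/\varepsilon)/\varepsilon^2)$. At constant accuracy, the minimax online cost with unlimited video is therefore $\Theta(r\ln J)$. The construction places the instance of Misra et al. in front of $r$ backgrounds and lets the controlled object depend on the background.

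**Theorem 4 (A Decoder Class Is Not Enough).** *For every $n$ and every $N$ divisible by $8$, there is a finite family of Exogenous Block MDPs with $S=A=2$, $H=1$, $\eta=\beta=1/3$, $\gamma=1/2$, $r=1$ and $J=2\ln N$ such that:*

- *all members satisfy Assumptions 1, 2 and 4, and their decoders lie in a known class $\Phi$ with $\ln|\Phi|\le N$;*
- *any learner with $n$ videos and at most $N/8$ episodes has expected suboptimality at least $1/3$ on some member.*

Given an accurate video model, the same problems take $O(\ln\ln N)$ episodes at constant accuracy. No video budget that depends only on $\Phi$'s size and the latent and noise parameters can achieve this saving.

### 4.3 Can Persistent Noise Be Harmless?

Distractors that start at random and then move deterministically can make $r$ exponentially large. In Theorem 3, persistent noise is costly because the agent has look-alikes. We now give a condition that rules them out. For states $a,b$ and noise values $\xi,\bar\xi$ of a factored law, define the affinities
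$$B(a,b)=\sum_{s'}\sqrt{p(s'\mid a)\,p(s'\mid b)},\qquad N(\xi,\bar\xi)=\sum_{\xi'}\sqrt{\nu(\xi'\mid\xi)\,\nu(\xi'\mid\bar\xi)}.$$
For $\Delta\in(0,1/8]$, we call the law *$\Delta$-distinctive* if the following hold.

- **(D1)** The graph that joins $a$ and $b$ when $B(a,b)\ge5\Delta$ is connected.
- **(D2)** Every permutation of the states other than the identity changes some entry of $B$ by at least $\Delta$.
- **(D3)** If $a\ne b$ and $B(a,b)\ge\Delta$, then $|N(\xi,\bar\xi)-B(a,b)|\ge\Delta$ for all $\xi,\bar\xi$.

Deterministic noise has $N\in\{0,1\}$. It therefore satisfies (D3) for all $\Delta\le\beta^2/2$, however many values it takes.

**Theorem 5 (No Look-Alikes).** *Suppose every $P_h$ is $\Delta$-distinctive. With a different thinning rule, Theorem 1 holds with $\varepsilon_0=(\eta\beta\Delta\theta)^C$ and $\ln|\mathcal L_h|=O(S^2\ln(1/\Delta))$. Under Assumptions 1–4, the numbers of videos and episodes needed for RL are then polynomial and independent of $r$ and $J$.*

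## 5 Conclusion

Under exogenous noise, video cannot select the agent's state, but it can narrow the choice to a short list. For fixed latent parameters, the interaction that remains is linear in the number of persistent noise modes and logarithmic in the information carried by the noise. Neither dependence can be improved in general.

We have not optimized the exponents of $S$, $A$, $H$ or $\varepsilon_0$. We leave open whether Assumption 4 can be dropped, and whether the list can be computed efficiently from a trained video model.

# Appendix

## A Additional Related Work

**RL with Exogenous Noise.** Efroni et al. (2022a) handle nearly deterministic latent dynamics. Mhammedi et al. (2024) handle stochastic dynamics using a local simulator. Both pay for a function class in online samples. Efroni et al. (2022b) obtain logarithmic dependence on the number of distractors when the observation is already given as a tuple of factors. We are given no such coordinates.

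**Using Video for RL.** The closest work is Misra et al. (2024), whose setting and hard instance we build on. Levine et al. (2025) recover the decoder without interaction, but need deterministic latent dynamics and two datasets from sufficiently different policies. Rudolph et al. (2026) and Schur (2026) also use demonstrator identity. Song et al. (2024) combine observation-only data with interaction, and their online bound contains the log-sizes of a value class and a policy class. Like them, we build roll-in policies by the forward matching idea of Sun et al. (2019). Using unlabeled data to reduce a hypothesis space to a small cover is a standard theme of semi-supervised learning (Balcan and Blum, 2010).

**Uniqueness of Factorizations.** Hyvärinen and Morioka (2017) identify independent continuous sources from temporal dependence when the distribution is known exactly. Exact uniqueness and refinement theorems are classical for products of graphs, relations and metric spaces (Sabidussi, 1960; McKenzie, 1971; Tardif, 1992). The use of shortest paths and nearest points in Lemma 8 comes from that literature. Our additions are stability in total variation with no dependence on the size of the space, the persistence statement in Proposition 6, and the covering bound in Proposition 10.

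**Other Tools.** The quantity $\mathrm{rank}_\gamma$ is a threshold rank (Arora et al., 2010). Our bound on the number of cells is the easy direction of a higher-order Cheeger inequality (Lee et al., 2014). Conditioning until the information gain is small is a known device; see Raghavendra and Tan (2012). For model selection we use the minimum distance estimate (Devroye and Lugosi, 2001).

## B Proofs of Theoretical Statements

We write $X\lesssim Y$ for $X\le C(\eta\beta)^{-C}Y$. Since $S\le1/\eta$, this absorbs powers of $S$. We use two standard facts.

- **(F1)** If $\mathrm{TV}(P,Q)\le e$, then $\mathbb E_{x\sim P}\,\mathrm{TV}(P(\cdot\mid x),Q(\cdot\mid x))\le2e$, for any versions of the conditional laws.
- **(F2)** $\mathrm{TV}(P,Q)\le\|\sqrt P-\sqrt Q\|_2\le\sqrt{2\,\mathrm{TV}(P,Q)}$.

We let the maps of a factored law take only values of positive probability. Then (1) defines $P(\cdot\mid x)=P(\cdot\mid s(x),\xi(x))$ for every $x$.

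We extend any law of $(x,x')$ to a triple $(x,x',y)$ by drawing $y$ from the law of $x$ given $x'$, independently of $x$. The pair $(x,y)$ is exchangeable. By (F1), the extension increases total variation distance by a factor of at most three. Under a factored law, $(s(x),s',s(y))$ is independent of $(\xi(x),\xi',\xi(y))$, and the three frames are emitted independently given these labels.

### B.1 Stability of Factorizations

Let $P$ and $Q$ be regular factored laws. We write $s,\xi,s',p,B,N$ for the objects of $P$, and $t,\zeta,t',\tilde p,\tilde B,\tilde N$ for those of $Q$. The letters $a,b$ denote states of $P$, and $u,v,w$ denote states of $Q$.

A *block relation* is a union of rectangles in $[S]\times[S]$, called blocks, whose left sides are disjoint and whose right sides are disjoint. There are at most $(S+1)^{2S}$ block relations.

**Proposition 6 (Stable Refinement).** *Let $\lambda\in(0,1/4]$ and $\mathrm{TV}(P,Q)\le\lambda^3$. There are a set of good observations, partial maps $F_\zeta$ from states of $Q$ to states of $P$, and block relations $\omega(x)$ such that:*

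1. *$P(x\text{ is not good})\lesssim\lambda$.*
2. *For good $x$, the map $F_{\zeta(x)}$ is total and sends $t(x)$ to $s(x)$. It is constant on the right side of each block of $\omega(x)$, and $(s(x),t(x))\in\omega(x)$.*
3. *$P(\omega(x)\ne\omega(y))\lesssim\lambda$.*

**Points.** We identify a *$P$-point* $(a,\xi)$ with the unit vector $V(a,\xi)=\sqrt{P(\cdot\mid a,\xi)}$ in $\ell^2$. We define $Q$-points $\tilde V(u,\zeta)$ in the same way. By (1),
$$\langle V(a,\xi),V(b,\bar\xi)\rangle=B(a,b)\,N(\xi,\bar\xi).\tag{2}$$
The margin, (F2) and (2) give the following two facts, which also hold for $Q$.

- **(G1)** Points with different states are at distance at least $\beta$. In particular, $-\ln B(a,b)\ge1-B(a,b)\ge\beta^2/2$ for $a\ne b$.
- **(G2)** $\|V(a,\xi)-V(a,\bar\xi)\|^2=2-2N(\xi,\bar\xi)\le-2\ln N(\xi,\bar\xi)$. This distance does not depend on $a$.

**Graphs.** Set
$$\rho=\frac{\lambda\beta^2}{100S^2},\qquad\tau=\frac{4\rho}{\lambda}=\frac{\beta^2}{25S^2}.$$
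The matrices $B$ and $\tilde B$ together have fewer than $S^2$ distinct off-diagonal values. So there is an interval $[\kappa-4\rho,\kappa)\subseteq[\lambda,2\lambda]$ that contains none of their entries.

Join two states of $P$ by an edge of length $-\ln B(a,b)$ when $B(a,b)\ge\kappa$, and do the same for $Q$. Let $d_P,d_Q$ be the shortest-path distances. Let $\Sigma(x)$ be the component of $s(x)$ and $\Gamma(x)$ the component of $t(x)$.

**Matches.** A $P$-point and a $Q$-point *match* if they are within distance $\rho$. By (G1), all matches of a point have the same state. We call this state $G_\xi(a)$ for the point $(a,\xi)$, and $F_\zeta(u)$ for the point $(u,\zeta)$.

Replacing two points by matches changes their inner product by at most $2\rho$. If both inner products are at least $\lambda$, their logarithms differ by at most $\tau$.

A noise value of either law is *full* if every point with that noise value has a match. It is *doubly full* if every such point has a match whose noise value is full. An observation $x$ is *good* if $(s(x),\xi(x))$ matches $(t(x),\zeta(x))$ and both $\xi(x)$ and $\zeta(x)$ are doubly full.

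**Lemma 7.** *Under both laws, $x$ fails to be good with probability $\lesssim\mathrm{TV}(P,Q)/\lambda^2$.*

*Proof.* Let $e=\mathrm{TV}(P,Q)$. By (F1), (F2) and Markov's inequality, the two points of $x$ fail to match with probability at most $e_1=4e/\rho^2$ under either law.

Under $P$, the state is independent of the noise and takes each of its values with probability at least $\eta$. Hence $P(\xi(x)\text{ is not full})\le e_1/\eta$.

Under $Q$, the point $(t(x),\zeta(x))$ therefore lacks a match with full noise with probability at most $e_2=e_1+e_1/\eta+e$. The same independence argument gives $Q(\zeta(x)\text{ is not doubly full})\le e_2/\eta$. Exchange $P$ and $Q$ and take a union bound. ∎

**Lemma 8 (Local Product Structure).** *Let $x$ be good. Write $t,\xi,\zeta,\Sigma,\Gamma$ for their values at $x$, and let $F=F_\zeta$ and $G=G_\xi$. Then $F(\Gamma)\subseteq\Sigma$, and for $u,v\in\Gamma$:*

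- *(a) $\|V(Fu,\xi)-\tilde V(GFu,\zeta)\|\le\beta/2$, and $FGFu=Fu$.*
- *(b) $GFu$ is the unique $d_Q$-nearest point to $u$ in $G(\Sigma)$.*
- *(c) If $Fu=Fv$, then $F$ is constant on every shortest path from $u$ to $v$.*

*The same statements hold with $P$ and $Q$ exchanged.*

*Proof.* For each $u\in\Gamma$, choose a match $(Fu,\xi_u)$ of $(u,\zeta)$ with $\xi_u$ full. Take $\xi_t=\xi$.

Let $u=u_0,\dots,u_k=v$ be a shortest path, so that $k<S$. Write $a_j=Fu_j$ and $\xi^j=\xi_{u_j}$. By (2),
$$B(a_{j-1},a_j)\,N(\xi^{j-1},\xi^j)\ge\kappa-2\rho,$$
so each factor is at least $\kappa-2\rho$. By the choice of $\kappa$, the states $a_{j-1}$ and $a_j$ are equal or adjacent. Since $Ft=s(x)$, this proves $F(\Gamma)\subseteq\Sigma$.

Let $\ell_1=-\sum_j\ln B(a_{j-1},a_j)$ and $\ell_2=-\sum_j\ln N(\xi^{j-1},\xi^j)$. Then
$$\ell_1+\ell_2\le d_Q(u,v)+S\tau.$$

Now reorder the moves, changing the noise first and the state afterwards:
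$$(a_0,\xi^0),(a_0,\xi^1),\dots,(a_0,\xi^k),(a_1,\xi^k),\dots,(a_k,\xi^k).$$
Each of these points has a match, because each $\xi^j$ is full. Choose matches, taking $(u,\zeta)$ and $(v,\zeta)$ at the two ends. Let $w$ be the state of the match of the *corner* $(a_0,\xi^k)=(Fu,\xi_v)$.

Consecutive matches have inner product at least $\kappa-4\rho$. Their states therefore form a walk from $u$ through $w$ to $v$, possibly with pauses. The negative logarithms of these inner products sum to at most
$$\ell_1+\ell_2+2S\tau\le d_Q(u,v)+3S\tau.$$
By (2) for $Q$, this sum is the length of the walk plus a noise part. The walk has length at least $d_Q(u,v)$, so the noise part is at most $3S\tau$. Applying (G2) and Cauchy–Schwarz to the first $k$ steps gives
$$\|V(Fu,\xi_v)-\tilde V(w,\zeta)\|\le\rho+S\sqrt{6\tau}\le\beta/2.\tag{3}$$

The first $k$ steps also give $d_Q(u,w)\le\ell_2+S\tau\le d_Q(u,v)-\ell_1+2S\tau$. If $F$ is not constant on the path, then $\ell_1\ge\beta^2/2>2S\tau$. Hence
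$$F\text{ is not constant on the path}\ \Longrightarrow\ d_Q(u,w)<d_Q(u,v).\tag{4}$$

*(a)* Take $v=t$. The corner is $(Fu,\xi)$, so $w=GFu$ and (3) is the stated bound. The point $(GFu,\zeta)$ has a match with state $FGFu$. That match is within $\beta/2+\rho<\beta$ of $(Fu,\xi)$, so (G1) gives $FGFu=Fu$.

*(c)* If $Fu=Fv$, the corner matches $(v,\zeta)$, so $w=v$. Apply (4).

*(b)* Let $v\in G(\Sigma)$. The exchanged forms of what we have proved give $v\in\Gamma$, $GFv=v$ and $\|\tilde V(v,\zeta)-V(Fv,\xi)\|\le\beta/2$. So $(Fv,\xi_v)$ and $(Fv,\xi)$ are within $\beta/2+\rho$ of each other. By (G2), so are $(Fu,\xi_v)$ and $(Fu,\xi)$. Their matches are within $\beta/2+3\rho<\beta$, so $w=GFu$. If $v\ne GFu$, then $Fv\ne Fu$, and (4) gives $d_Q(u,GFu)<d_Q(u,v)$. ∎

**The Relation $\omega$.** For a full $\xi$ and a component $\Sigma$, let $\omega_P(\xi,\Sigma)$ consist of the pairs $(a,u)$ such that $a\in\Sigma$ and $G_\xi(a)$ is the unique point of $G_\xi(\Sigma)$ at smallest finite distance from $u$. If $\xi$ is not full, let it be empty. This is a block relation. Define $\omega_Q(\zeta,\Gamma)$ symmetrically, still writing the state of $P$ first.

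Set $\omega(x)=\omega_P(\xi(x),\Sigma(x))$. For good $x$, Lemma 8(b) and the identities $FGF=F$ and $GFG=G$ give
$$\begin{aligned}\omega(x)&=\{(a,u)\in\Sigma\times\Gamma:Ga=GFu\}\\&=\{(a,u)\in\Sigma\times\Gamma:FGa=Fu\}=\omega_Q(\zeta(x),\Gamma(x)).\end{aligned}\tag{5}$$
The left sides of its blocks are the level sets of $G$ on $\Sigma$. The right sides are the level sets of $F$ on $\Gamma$. It contains $(s(x),t(x))$ because $Ft(x)=s(x)$. Together with Lemma 7, this proves parts 1 and 2 of Proposition 6.

Equation (5) says that, given the component, $\omega(x)$ can be computed from the noise of either factorization. For part 3, we use this to compute the same conditional expectations in two ways.

**Lemma 9.** *Let $P,Q$ be laws on a common space with $\mathrm{TV}(P,Q)\le e$. Suppose that $\mathbb E_P[Z\mid U]=f(U)$ and $\mathbb E_Q[\tilde Z\mid\tilde U]=g(\tilde U)$, where $Z,\tilde Z,f,g$ take values in $[0,1]$. Then*
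$$\mathbb E_P|f(U)-g(U)|\le\mathbb E_P|Z-\tilde Z|+2P(U\ne\tilde U)+2e.$$

*Proof.* Let $\chi=\mathrm{sign}(f-g)$. The left side equals $\mathbb E_P[\chi(U)(Z-g(U))]$, while $\mathbb E_Q[\chi(\tilde U)(\tilde Z-g(\tilde U))]=0$. Both integrands lie in $[-1,1]$. They differ by at most $|Z-\tilde Z|$ when $U=\tilde U$. ∎

*Proof of Proposition 6, part 3.*

**Step 1: components rarely change.** Since $p(s')\ge\sqrt{p(a,s')p(b,s')}$,
$$P(s(x)=a,\,s(y)=b)=\sum_{s'}\frac{p(a,s')p(b,s')}{p(s')}\le\sqrt{p(a)p(b)}\,B(a,b).$$
Hence $P(\Sigma(x)\ne\Sigma(y))\le S\kappa$, and similarly for $Q$.

Let $\mathcal E$ be the event that $x$ and $y$ are good, $\Sigma(x)=\Sigma(y)$ and $\Gamma(x)=\Gamma(y)$. It fails with probability $\lesssim\lambda$ under both laws. For $z\in\{x,y\}$, put
$$\omega_P^z=\omega_P(\xi(x),\Sigma(z)),\qquad\omega_Q^z=\omega_Q(\zeta(x),\Gamma(z)).$$
On $\mathcal E$, all four of these relations equal $\omega(x)$.

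**Step 2: the two factorizations give the same features.** For a block relation $\omega$ and $a\in[S]$, consider the block whose left side contains $a$. Take it to be empty if there is none. Let $f_a(\omega,s')$ be the probability of its left side under $p$, given $s'$. Let $g_a(\omega,t')$ be the probability of its right side under $\tilde p$, given $t'$.

Apply Lemma 9 with $U=(\omega_P^y,x')$ and $\tilde U=(\omega_Q^y,x')$. Let $Z$ indicate that $s(x)$ lies in the left side of this block of $\omega_P^y$. Let $\tilde Z$ indicate that $t(x)$ lies in the right side of this block of $\omega_Q^y$.

Under $P$, the state $s(x)$ is independent of $(\xi(x),y)$ given $x'$. So $\mathbb E_P[Z\mid U]=f_a(\omega_P^y,s')$, and the analogous identity holds under $Q$. On $\mathcal E$ we have $U=\tilde U$, and $Z=\tilde Z$ by part 2. Therefore
$$\mathbb E_P\,|f_a(\omega(x),s')-g_a(\omega(x),t')|\lesssim\lambda.$$

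Define two vectors indexed by $a\in[S]$:
$$\bar f(\omega,b)_a=\sum_{s'}p(s'\mid b)f_a(\omega,s'),\qquad\bar g(\omega,u)_a=\sum_{t'}\tilde p(t'\mid u)g_a(\omega,t').$$
Let $D(\omega;b,u)=\|\bar f(\omega,b)-\bar g(\omega,u)\|_\infty$.

Apply Lemma 9 again, now with $Z=f_a(\omega_P^z,s')$, $U=(\omega_P^z,z)$, $\tilde Z=g_a(\omega_Q^z,t')$ and $\tilde U=(\omega_Q^z,z)$. Under $P$, the law of $s'$ given $(\xi(x),z)$ is $p(\cdot\mid s(z))$ for both choices of $z$, and similarly under $Q$. Summing over $a$ gives
$$\mathbb E_P\,D(\omega(x);s(z),t(z))\lesssim\lambda\qquad\text{for }z\in\{x,y\}.\tag{6}$$

**Step 3: the features agree on whole components.** On $\mathcal E$, the integrand in (6) equals $D(\omega_P^z;s(z),G_{\xi(z)}s(z))$. Under $P$, given $\xi(x)$, $\xi(y)$ and $\Sigma(z)$, the state $s(z)$ takes each value in $\Sigma(z)$ with probability at least $\eta$. Counting undefined terms as zero, we obtain
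$$\mathbb E_P\max_{b\in\Sigma(z)}D(\omega_P^z;b,G_{\xi(z)}b)\lesssim\lambda.$$
The symmetric argument under $Q$ bounds the expectation of $\max_{u\in\Gamma(z)}D(\omega_Q^z;F_{\zeta(z)}u,u)$.

Let $\sigma=\eta\beta^2/20$. By Markov's inequality, outside an event of probability $\lesssim\lambda$, the event $\mathcal E$ holds and
$$D(\omega(x);b,G_{\xi(z)}b)\le\sigma,\qquad D(\omega(x);F_{\zeta(z)}u,u)\le\sigma\tag{7}$$
for all $z\in\{x,y\}$, $b\in\Sigma(x)$ and $u\in\Gamma(x)$.

**Step 4: the features separate blocks.** Assume $\mathcal E$ and (7). We drop the argument $\omega(x)$ from $f_a$, $\bar f$ and $\bar g$. Suppose that $(b,u)\in\omega(y)\setminus\omega(x)$.

For the maps at $y$, (5) gives $Gb=GFu$. Applying (7) to the pairs $(b,Gb)$, $(Fu,GFu)$ and $(Fu,u)$ gives $\|\bar f(b)-\bar g(u)\|_\infty\le3\sigma$.

Let $\bar b=F_{\zeta(x)}u$. Then $\|\bar f(b)-\bar f(\bar b)\|_\infty\le4\sigma$ by (7). Also $(\bar b,u)\in\omega(x)$, so $b$ and $\bar b$ lie in different left sides $L,\bar L$ of $\omega(x)$. By (7), $\bar f$ varies by at most $2\sigma$ on each left side. Its averages over $L$ and over $\bar L$ therefore differ by at most $8\sigma$.

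Let $\psi$ and $\bar\psi$ be the laws of $s'$ given $s\in L$ and given $s\in\bar L$. By Bayes' rule, $f_b(s')=p(L)\psi(s')/p(s')$ and $f_{\bar b}(s')=p(\bar L)\bar\psi(s')/p(s')$. The $p$-weighted average of $\bar f(\cdot)_a$ over $L$ is $\langle\psi,f_a\rangle$, and similarly for $\bar L$. By Cauchy–Schwarz,
$$\|\psi-\bar\psi\|_1^2\le\sum_{s'}\frac{(\psi(s')-\bar\psi(s'))^2}{p(s')}=\frac{\langle\psi-\bar\psi,f_b\rangle}{p(L)}-\frac{\langle\psi-\bar\psi,f_{\bar b}\rangle}{p(\bar L)}\le\frac{16\sigma}{\eta}<\beta^2.\tag{8}$$

Now let $G=G_{\xi(x)}$. For $a\in L$, the point $(a,\xi(x))$ has a match with state $Gb$. So the law of $t'$ under $P(\cdot\mid a,\xi(x))$ is within $\rho$ of $\tilde p(\cdot\mid Gb)$. The same holds for $\bar L$, with $G\bar b\ne Gb$.

The $p$-weighted mixtures of $P(\cdot\mid a,\xi(x))$ over $L$ and over $\bar L$ are therefore at total variation distance at least $\beta-2\rho$. By (1), these mixtures are the images of $\psi$ and $\bar\psi$ under one channel. Hence $\|\psi-\bar\psi\|_1\ge2(\beta-2\rho)\ge\beta$, which contradicts (8).

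Thus $\omega(y)\subseteq\omega(x)$ except with probability $\lesssim\lambda$. Exchangeability of $(x,y)$ gives the reverse inclusion. ∎

### B.2 Upper Bound on the List Size

**Proposition 10 (Covering).** *Let $P_0$ be any law on pairs with $I(x;x')\le J_0$ and $\mathrm{rank}_\gamma(P_0)\le r_0$. Let $\theta\in(0,1/2]$. Let $\mathcal Q$ be the set of regular factored laws within distance $e$ of $P_0$, where $e\le\big(\eta\beta\gamma\theta/(2r_0(1+J_0))\big)^C$. Then there is a set of at most*
$$\big(M(S+1)^{2S}\big)^{Sr_0}\ \text{ functions},\qquad M\lesssim(1+J_0)/\theta^2,$$
*such that the decoder of each $Q\in\mathcal Q$ agrees with one of them with $P_0$-probability at least $1-\theta$.*

*Proof.* We may assume that $\mathcal Q$ is nonempty. Probabilities refer to $P_0$ unless stated otherwise. Let $c_0=c(\eta\beta)^{C}$ be sufficiently small, and set
$$\iota=(c_0\theta)^2,\quad M=1+\frac{J_0}{\iota},\quad\theta'=\frac{\theta}{6Mr_0},\quad\Lambda=\frac{\gamma\theta'}{2r_0},\quad\lambda=c_0\Lambda.$$
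With a large enough exponent in the hypothesis, $2e\le\lambda^3$. So Proposition 6 applies to any two members of $\mathcal Q$.

**Step 1: reference decoders.** Start with any $P^{(1)}\in\mathcal Q$. Let $\mathbf s=(s_1,\dots,s_m)$ be the decoders of the laws $P^{(1)},\dots,P^{(m)}$ chosen so far. While some $Q\in\mathcal Q$ has $I(t(x);x'\mid\mathbf s(x))>\iota$, add it. By the chain rule, this stops with $m\le M$.

Now take any $Q\in\mathcal Q$. By Pinsker's inequality, the laws of $t'$ given $\mathbf s$ and given $(\mathbf s,t)$ are at expected distance at most $\sqrt\iota$. By (F1) and convexity, the second law is at expected distance at most $2e$ from $\tilde p(\cdot\mid t)$. Let $\hat t(\mathbf s)$ be the state whose row of $\tilde p$ is closest to the law of $t'$ given $\mathbf s$. The margin gives
$$\Pr(\hat t(\mathbf s(x))\ne t(x))\le2(\sqrt\iota+2e)/\beta.\tag{9}$$

**Step 2: persistent cells.** Call a set *slow* if it contains exactly one of $x,y$ with probability at most $\Lambda$. Start with the trivial partition of the observations. While some slow set cuts some cell into two parts, each of mass at least $\theta'$, split that one cell.

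Suppose this happens $r_0$ times. Then there are $r_0+1$ cells of mass at least $\theta'$, and $x,y$ lie in different cells with probability at most $r_0\Lambda$. Every $f$ that is constant on cells satisfies $\|f\|_\infty^2\le\|f\|^2/\theta'$, so
$$\langle f,f-W_{P_0}f\rangle=\tfrac12\mathbb E(f(x)-f(y))^2\le2r_0\Lambda\|f\|_\infty^2\le\gamma\|f\|^2.$$
These functions form a space of dimension $r_0+1$. It contains a nonzero function orthogonal to the spectral subspace for $[1-\gamma,1]$, and that function violates the inequality. So the process stops with at most $r_0$ cells.

Neither the references nor the cells depend on the law $Q$ that we now encode.

**Step 3: typical observations.** Fix $Q\in\mathcal Q$. Apply Proposition 6 to each pair $(P^{(i)},Q)$ to obtain $F^i_\zeta$ and $\omega_i$. Let $\mathbf F_\zeta=(F_\zeta^1,\dots,F_\zeta^m)$.

If $x$ is good for all $i$, then $\mathbf F_{\zeta(x)}(t(x))=\mathbf s(x)$. By (9), the identity $\hat t(\mathbf F_\zeta(t))=t$ therefore fails or is undefined with $Q$-probability $\lesssim\sqrt\iota+M\lambda\le2c_0\theta$. Under $Q$, the state $t$ is independent of $\zeta$. At the cost of a factor $1/\eta$, the identity thus holds for all states at once, and then $\mathbf F_\zeta$ is injective. For small enough $c_0$, we conclude that with probability at least $1-\theta/2$, the observation $x$ is good for all $i$ and $\mathbf F_{\zeta(x)}$ is injective.

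By part 3 of Proposition 6 and the choice of $c_0$, every union of level sets of $\omega_i$ is slow. We claim that on each cell $\Omega$, the relation $\omega_i$ takes a single value $\omega_i^\Omega$ outside a set of mass $3\theta'$. There are two cases.

- Some level set has mass at least $\theta'$ within $\Omega$. Then the rest of $\Omega$ has mass below $\theta'$, since $\Omega$ was not split.
- No level set does. If $\Omega$ had mass at least $3\theta'$, some union of level sets would have mass in $[\theta',2\theta')$ within $\Omega$ and would split it. So $\Omega$ has mass below $3\theta'$.

The exceptional sets have total mass at most $3Mr_0\theta'=\theta/2$. Call $x$ *typical* if it avoids them, is good for all $i$, and has injective $\mathbf F_{\zeta(x)}$. Typical observations have mass at least $1-\theta$.

**Step 4: a short description.** Fix a cell $\Omega$. Each $\omega_i^\Omega$ partitions $[S]$ into the right sides of its blocks and a leftover set. A partition of $[S]$ can be strictly refined fewer than $S$ times. So some set $\mathcal I_\Omega$ of at most $S$ indices gives the same common refinement as all $m$ indices.

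Let $x\in\Omega$ be typical. By part 2 of Proposition 6, the class of $t(x)$ in the $i$-th partition is $\{u:(s_i(x),u)\in\omega_i^\Omega\}$, and $F^i_{\zeta(x)}$ is constant on this class. By injectivity, the intersection of these classes over all $i$ is $\{t(x)\}$. Hence
$$\{t(x)\}=\bigcap_{i\in\mathcal I_\Omega}\{u:(s_i(x),u)\in\omega_i^\Omega\}.$$
The right side defines a function of $x$, if we output $1$ whenever it is not a singleton. This function is specified by $S$ indices and $S$ block relations for each cell, with repetitions allowed. Counting these descriptions proves the bound. ∎

*Proof of Theorem 1.* By (1), $I(x_h;x_{h+1})\le\ln S+J$. The operator $W_{P_h}$ acts as $W_{p_h}\otimes W_{\nu_h}$ on functions of $(s,\xi)$ and vanishes on their orthogonal complement. Since $W_{p_h}$ has at most $S$ eigenvalues, all in $[0,1]$, we have $\mathrm{rank}_\gamma(P_h)\le Sr$.

All candidates are within $2\varepsilon_0$ of $P_h$. Apply Proposition 10 with $P_0=P_h$ and radius $\theta/4$. Two decoders that are close to the same function disagree with $\hat\mu_h$-probability at most $\theta/2+\varepsilon_0\le\theta$. So $|\mathcal L_h|$ is at most the size of the cover, which gives the stated bound.

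The law $P_h$ is itself a candidate. By maximality, some member of $\mathcal L_h$ has error at most $\theta+\varepsilon_0\le2\theta$.

Finally, let $P\in\mathcal F$ have $\mathrm{TV}(P,P_h)>\varepsilon_0$. Apply Markov's inequality to the square root of the likelihood ratio on $n$ videos. By (F2), $P$ has likelihood at least that of $P_h$ with probability at most $(1-\varepsilon_0^2/2)^n$. A union bound over $P$ and $h$ completes the proof. ∎

### B.3 Upper Bound for Downstream RL

**Proposition 11.** *Suppose Assumptions 1 and 4 hold, and let $\theta=c\varepsilon\eta^3/(AH^4)$. For each $h$, suppose we are given $\hat P_h$ within distance $\theta$ of $P_h$, and a list of at most $L$ decoders that contains one with error at most $2\theta$. Then*
$$O\Big(\frac{A^2H^9}{\eta^2\varepsilon^2}\Big[\ln L+S^2A\ln\frac1\theta+\ln\frac1\delta\Big]\Big)$$
*episodes suffice to find an $\varepsilon$-optimal policy with probability at least $1-\delta$.*

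*Proof.* Replace each reward by a Bernoulli variable with that reward as its mean. The *outcome* of step $h$ is this bit together with $x_{h+1}$. At $h=H$ it is the bit alone. Let $K_h(\cdot\mid x,a)$ be the true law of the outcome. For two such kernels, write
$$\|K-K'\|_\mu=\mathbb E_{x\sim\mu}\max_a\mathrm{TV}\big(K(\cdot\mid x,a),K'(\cdot\mid x,a)\big).$$

The law of $\xi_h$ does not depend on the policy. So Assumption 1 gives, for every policy $\pi$,
$$\mathbb P_\pi(x_h=x)\le\mu_h(x)/\eta.\tag{10}$$
This includes policies that react to the noise.

**A small model class.** Take decoders $\phi,\phi'$ from the lists for steps $h$ and $h+1$. Take tabular $T,R$ from nets of radius $\theta$, measured in total variation for each state and action. Form
$$K(\cdot\mid x,a)=\mathrm{Ber}\big(R(\phi(x),a)\big)\otimes\sum_{s'}T(s'\mid\phi(x),a)\,\hat P_h\big(\cdot\mid x,\ \phi'(x')=s'\big).$$
We omit the second factor at $h=H$ and define conditionals on null events arbitrarily. The resulting class $\mathcal K_h$ has $\ln|\mathcal K_h|=O(\ln L+S^2A\ln(1/\theta))$.

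By (1) and Assumption 4, the same formula with the true objects gives $K_h$. For an accurate $\phi'$, the law of $(x,\phi'(x'),x')$ under $\hat P_h$ is within $3\theta$ of the law of $(x,s',x')$ under $P_h$. By (F1), the conditional laws given $(x,s')$ differ by at most $6\theta$ on average. Replacing the weights $p_h(s'\mid s)$ by $T_h(s'\mid s,a)$ costs a factor $1/\eta$. Adding the errors of $\phi$ and of the nets, we find $K^\circ\in\mathcal K_h$ with $\|K^\circ-K_h\|_{\mu_h}\le10\theta/\eta$.

**Selecting a model.** We proceed in the order $h=1,\dots,H$. Suppose Markov policies $\pi_1,\dots,\pi_{h-1}$ have been chosen, and let $d_h$ be the law of $x_h$ under them. Collect $n$ fresh episodes that follow these policies and take a uniform action at step $h$. Let $\mathrm{dist}$ be the mean total variation distance between two kernels under this sampling law.

For $K',K''\in\mathcal K_h$, consider the set $E=\{(x,a,o):K'(o\mid x,a)>K''(o\mid x,a)\}$. The *score* of $K$ is the largest absolute value, over these sets, of the sample mean of $K(E\mid x,a)-\mathbf 1_E$. Let $\hat K_h\in\mathcal K_h$ minimize the score.

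By Hoeffding's inequality, with probability at least $1-\delta/H$, all scores are within $e_n=O\big(\sqrt{\ln(2H|\mathcal K_h|/\delta)/n}\big)$ of their population values. The population score of $K^\circ$ is at most $\mathrm{dist}(K^\circ,K_h)$. Also, $\mathrm{dist}(\hat K_h,K^\circ)$ is at most the sum of the population scores of $\hat K_h$ and $K^\circ$. Using (10),
$$\mathrm{dist}(\hat K_h,K_h)\le3\,\mathrm{dist}(K^\circ,K_h)+2e_n\le30\theta/\eta^2+2e_n.$$
Choose $n$ so that $e_n\le\theta/\eta^2$. Then
$$\|\hat K_h-K_h\|_{d_h}\le\alpha:=32A\theta/\eta^2.\tag{11}$$

**Choosing the next policy.** Let $\hat d_1=\hat\mu_1$. For $h<H$, let $\hat d_{h+1}$ be the law obtained from $\hat d_h$ by applying $\pi_h$ and $\hat K_h$. Choose a randomized policy $\pi_h$ that minimizes $\mathrm{TV}(\hat d_{h+1},\hat\mu_{h+1})$ to within $\alpha$. This uses no episodes.

By (11) and induction, $\mathrm{TV}(\hat d_h,d_h)\le h\alpha$. Hence $\|\hat K_h-K_h\|_{\hat d_h}\le(h+1)\alpha$.

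One available policy is the demonstrator's conditional law of $a_h$ given $s_h$. Together with $K_h$, it maps $\mu_h$ to $\mu_{h+1}$. Comparing $\pi_h$ with this policy gives
$$\mathrm{TV}(\hat d_{h+1},\mu_{h+1})\le\mathrm{TV}(\hat d_h,\mu_h)+(h+1)\alpha+\alpha+2\theta.$$
So $\mathrm{TV}(d_h,\mu_h)=O(H^2\alpha)$, and (11) gives $\|\hat K_h-K_h\|_{\mu_h}=O(H^2\alpha)$.

**Planning.** By (10), under any Markov policy, the true and learned laws of an episode are within $O(H^3\alpha/\eta)$ of each other. The two values differ by $O(H^4\alpha/\eta)$, which is at most $\varepsilon/2$ for small enough $c$. An optimal policy of the learned model is therefore $\varepsilon$-optimal. The total number of episodes is $Hn$. ∎

Theorem 2 follows from Theorem 1 and Proposition 11, each with failure probability $\delta/2$.

### B.4 Proofs of the Lower Bounds

*Proof of Theorem 3.* Let $d=\lfloor J/2\rfloor\ge2^{10}$. An observation is $(k,b)\in[r]\times\{0,1\}^d$, and the first observation is uniform. An instance is indexed by a map $i:[r]\to[d]$.

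- The state is $s=b_{i(k)}$. The noise consists of $k$ and the other $d-1$ bits.
- The background $k$ never changes. Each noise bit flips independently with probability $1/3$.
- Under action $a\in\{0,1\}$, the state flips with probability $1/3+(2a-1)\varepsilon$.
- The reward is Bernoulli with mean $1/2+4\varepsilon$ if $a=s$, and $1/2-4\varepsilon$ otherwise.
- The demonstrator acts uniformly.

In a video, all bits flip independently with probability $1/3$, whatever $i$ is. The noise operator has eigenvalue $1$ with multiplicity $r$, and its other eigenvalues are at most $1/9$. The noise information is at most $\ln r+d\ln2\le J$. Assumptions 1–4 hold with $\eta=\beta=1/3$ and $|\mathcal F|=1$.

A policy is $\varepsilon$-optimal exactly when $\Pr(a\ne s)\le1/8$. In that case, $\Pr(a\ne s\mid k)\le1/4$ for at least half of the backgrounds. Let $f_k(b)=\mathbb E[(-1)^a\mid k,b]$. The last inequality says that $\mathbb E_b[f_k(b)(-1)^{b_{i(k)}}]\ge1/2$. By Parseval's identity, at most four indices have this property for each $k$. So, for uniform $i$, any fixed policy is $\varepsilon$-optimal with probability at most
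$$2^r(4/d)^{r/2}=(16/d)^{r/2}.$$

Compare each instance with a reference environment in which rewards are fair coins and all bits flip with probability $1/3$. Even if the learner is also shown $x_2$, bounding KL divergence by $\chi^2$ divergence gives at most $64\varepsilon^2+4.5\varepsilon^2$ per episode. By the chain rule, $n$ episodes carry at most $69n\varepsilon^2$ nats about $i$. Fano's inequality gives
$$\frac12\le\frac{69n\varepsilon^2+\ln2}{(r/2)\ln(d/16)}.$$
Since $d\ge2^{10}$, it follows that $69n\varepsilon^2\ge(r/20)\ln d$. ∎

*Proof of Theorem 4.* Let $M$ be a large multiple of $N$. An instance is given by maps $\phi:[N]\to\{0,1\}$ and $\chi:[M]\to[N/2]$, each of which has fibers of equal size.

- The state is a uniform bit, and $s'=s\oplus a$. The reward is $\mathbf 1\{a=s\}$. The demonstrator plays $a=1$ with probability $1/3$.
- The noise $(g_0,g_1)$ is uniform in $[N/2]^2$. Independently, each coordinate is kept with probability $1/2$ and is otherwise redrawn uniformly.
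- The observation is $(u,z)$. Here $u$ is the $g_s$-th element of $\phi^{-1}(s)$, and the *tag* $z$ is uniform in $\chi^{-1}(g_{1-s})$.

Both the state and the noise are functions of $(u,z)$. The second eigenvalue of the noise operator is $1/4$, and the stated parameters follow. The decoders $(u,z)\mapsto\phi(u)$ form a class of size at most $2^N$.

Draw $\phi$ and $\chi$ uniformly and independently. The videos, the episodes and one test observation contain at most $k=2n+N/8+1$ frames. Since $H=1$, none of these frames depends on the learner's actions.

Condition on $\phi$ and on all latent values. The law of the tags is invariant under permutations of $[M]$, and two tags coincide with probability at most $N/(2M)$. So the tags are within total variation distance $k^2N/M$ of independent uniform tags. Choose $M$ so that this is at most $1/24$, and replace the tags by independent ones.

In a video, $u$ is uniform. The next value $u'$ equals $u$ with probability $1/3$ and is otherwise redrawn uniformly from $[N]$. This law does not depend on $\phi$. So the learner knows nothing about $\phi$ beyond its values at no more than $N/8$ points.

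The test point is new with probability at least $7/8$. In that case, each label has conditional probability at least $3/7$. The learner therefore errs with probability at least $3/8$. Restoring the true tags leaves at least $3/8-1/24=1/3$. ∎

### B.5 Proof for Distinctive Agents

*Proof of Theorem 5.* Group the candidates by their set of states and by their matrix $B$, with entries rounded down to multiples of $\Delta/2$. Let $\mathcal L_h$ contain one decoder from each group. Then $\ln|\mathcal L_h|=O(S^2\ln(1/\Delta))$.

Let $P=P_h$, and let $Q$ represent its group. Then $\mathrm{TV}(P,Q)\le2\varepsilon_0$, and corresponding entries of $B$ and $\tilde B$ differ by less than $\Delta/2$.

Decrease $\beta$ if necessary so that $\beta\le\Delta/2$, and use the construction of Appendix B.1 with $\lambda=2\Delta$. Lemmas 7 and 8 do not require any relation between $\lambda$ and $\mathrm{TV}(P,Q)$. By Lemma 7 and the choice of $\varepsilon_0$, an observation is good with probability at least $1-\theta$. By (D1), both graphs are connected. Fix a good $x$ with its maps $F,G$.

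Suppose $F$ is not injective. By Lemma 8(c), $Fu=Fv$ for some edge $uv$. The matches of $(u,\zeta)$ and $(v,\zeta)$ then have inner product $N(\xi_u,\xi_v)$, so
$$|N(\xi_u,\xi_v)-B(u,v)|<2\rho+\Delta/2\le\Delta.$$
Since $B(u,v)\ge\kappa-\Delta/2\ge\Delta$, this contradicts (D3).

So $F$ is a permutation of the states, and $FGF=F$ shows that $GF$ is the identity. Lemma 8(a) gives $\|V(Fu,\xi)-\tilde V(u,\zeta)\|\le\Delta/4$ for all $u$. Hence $|B(Fu,Fv)-B(u,v)|<\Delta$ for all $u,v$. By (D2), $F$ is the identity, so $t(x)=s(x)$.

The decoder of $Q$ thus has error at most $\theta$. The claim about RL follows from Proposition 11. ∎
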